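\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title{A Short Proof of a Corrected Functional Central Limit Theorem for Non-stationary $m$-dependent Fields in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The invariance principle for non-stationary random fields stated by \citet{tseng} is false as printed. We correct it and give a short proof. The fields have uniformly integrable squares and are $m$-dependent in a martingale sense, relative to half-planes. Their partial sums converge to a Brownian sheet if the normalized conditional variances of large squares converge to a constant, uniformly in position, and if either the field is centered given the weak past or the variances are conditioned on a half-plane. Both cases follow from one necessary and sufficient condition.
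\end{abstract}

\section{Introduction}

We give a short proof of a corrected form of Theorem~4.1 of \citet{tseng}. That theorem asserts a Brownian sheet limit for an $m$-dependent field with uniformly integrable squares, when the normalized conditional variances of large blocks, given a quadrant, converge to a constant.

\emph{The printed statement is false, so it cannot be proved as it stands.} Two bounded fields refute it (Examples~\ref{ex:uniform} and~\ref{ex:product}). We make three changes, each of which supplies something the original argument uses.
\begin{enumerate}
\item We define $m$-dependence by centering given half-planes (see Remark~\ref{rem:def}).
\item The variance condition is imposed on square blocks, uniformly in their position.
\item Either (a) the field is centered given the weak past, which is generated by the two half-planes together, or (b) the variances are conditioned on a half-plane.
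\end{enumerate}
The original argument uses the weak past for both means and variances. Theorem~\ref{thm:main} shows that one of the two is enough. We deduce it from a condition that is necessary and sufficient for $m$-dependent fields with uniformly integrable squares (Proposition~\ref{prop:criterion}). Within that class, the hypotheses of any valid correction must therefore imply this condition.

The one-parameter prototype is due to \citet{mcleish75,mcleish77}. Stationary martingale difference fields were treated by \citet{basu} and \citet{poghosyan} under centering given the weak past, and by \citet{wang}, \citet{volnywang} and \citet{volny15} under centering given half-planes. For non-normal limits in the stationary case, see \citet{giraudo} and \citet{volny26}. We know of no earlier correction of Tseng's theorem.

Our proof cuts the unit square into a fixed number of strips. Doob's inequality controls the oscillation inside the strips, and a Taylor expansion from one strip to the next identifies the limit. The second step is Lindeberg's method with long blocks, which \citet{dedecker} used to obtain necessary and sufficient conditions for stationary sequences. Beyond basic facts on weak convergence, we quote only the one-parameter inequalities of Doob and Azuma. We need no compactness criterion in Skorohod space, infinitesimal characterization of the Brownian sheet, decomposition into martingale projections, two-parameter fourth moment estimate, or martingale central limit theorem.

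Section~\ref{sec:prelim} contains three standard lemmas, with proofs. Section~\ref{sec:fields} introduces the fields and gives two estimates for them. Section~\ref{sec:ip} presents the counterexamples and proves the theorem.

\section{Preliminary Facts}\label{sec:prelim}

\subsection{$D([0,1]^2)$}

Let $D=D([0,1]^2)$ be the Skorohod space of \citet{bickel}, let $W$ be the standard Brownian sheet, and fix $\sigma\ge0$. The Skorohod metric is dominated by the uniform metric, and Skorohod convergence to a continuous function is uniform. In particular, weak convergence to $\sigma W$ implies convergence of finite dimensional distributions. For $x\in D$ put $x^K(s,t)=x(\fl{Ks}/K,\fl{Kt}/K)$. The first lemma is a case of Theorem~4.2 of \citet{billingsley}.

\begin{lemma}\label{lem:grid}
Let $X_n$ be random elements of $D$ whose values on the grid $\{0,1/K,\dots,1\}^2$ converge jointly in law to those of $\sigma W$, for every $K$. If $\lim_K\limsup_nE\|X_n-X_n^K\|_\infty=0$, then $X_n\Rightarrow\sigma W$.
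\end{lemma}

\begin{proof}
Let $F$ be bounded and $1$-Lipschitz on $D$. Then $|EF(X_n)-EF(X_n^K)|\le E\|X_n-X_n^K\|_\infty$. Since $F(x^K)$ is a bounded continuous function of the grid values of $x$, we have $EF(X_n^K)\to EF(\sigma W^K)$. Finally $EF(\sigma W^K)\to EF(\sigma W)$ as $K\to\infty$, because $W$ is continuous. Hence $EF(X_n)\to EF(\sigma W)$.
\end{proof}

\subsection{Martingale Sums and Asymptotic Gaussianity}

The truncation in the next proof is classical; compare Section~23 of \citet{billingsley}.

\begin{lemma}\label{lem:ui}
Let $\mathcal U$ be a family of random variables. Let $M=\xi_1+\dots+\xi_N$ range over the sums of finite martingale difference sequences, for arbitrary filtrations, with terms in $\mathcal U$.

(i) If $\mathcal U$ is uniformly integrable, then $\sup\{\|M\|_1:N\le n\}=o(n)$.

(ii) If $\{\xi^2:\xi\in\mathcal U\}$ is uniformly integrable, then so is $\{M^2/N\}$.
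\end{lemma}

\begin{proof}
Write $(\G_p)$ for the filtration, and let $M'$ be the sum of the martingale differences $\xi_p1_{\{|\xi_p|\le c\}}-E[\xi_p1_{\{|\xi_p|\le c\}}\mid\G_{p-1}]$. These are bounded by $2c$, so the inequality of \citet{azuma} gives $P(|M'|\ge x\sqrt N)\le2e^{-x^2/(8c^2)}$. Thus $M'/\sqrt N$ is bounded in $L^4$ for each fixed $c$. Moreover,
\[
\frac{\|M-M'\|_1}{N}\le2\sup_{\xi\in\mathcal U}E\big[|\xi|1_{\{|\xi|>c\}}\big],
\qquad
\frac{\|M-M'\|_2^2}{N}\le\sup_{\xi\in\mathcal U}E\big[\xi^21_{\{|\xi|>c\}}\big].
\]
As $c\to\infty$, the first bound tends to zero in case (i) and the second in case (ii).
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $Y_1,\dots,Y_N$ be square integrable martingale differences for $\G_0\subset\dots\subset\G_N$, and let $w_1,\dots,w_N\ge0$ be constants. Then
\[
\big|Ee^{\ii\sum_pY_p}-e^{-\frac12\sum_pw_p}\big|
\le\sum_p\Big(\big\|E[Y_p^2\mid\G_{p-1}]-w_p\big\|_1+E\min(Y_p^2,|Y_p|^3)+w_p^2\Big).
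\]
\end{lemma}

\begin{proof}
Put $\phi_p=E\exp(\ii\sum_{l\le p}Y_l-\frac12\sum_{l>p}w_l)$. The left side is $|\phi_N-\phi_0|$, and
\[
|\phi_p-\phi_{p-1}|\le\big\|E[e^{\ii Y_p}\mid\G_{p-1}]-e^{-w_p/2}\big\|_1.
\]
Now use $|e^{\ii y}-1-\ii y+y^2/2|\le\min(y^2,|y|^3)$ and $|e^{-w/2}-1+w/2|\le w^2$.
\end{proof}

\section{$m$-dependent Fields}\label{sec:fields}

Let $\{\F_{i,j}\}$ be $\sigma$-algebras that increase in each index, taken to be trivial when $\min(i,j)\le0$. The \emph{half-planes} are $\F_{i,\infty}=\bigvee_j\F_{i,j}$ and $\F_{\infty,j}=\bigvee_i\F_{i,j}$. The \emph{weak past} is $\F_{i,\infty}\vee\F_{\infty,j}$.

\begin{definition}\label{def:m}
Let $m\ge0$ be an integer. A square integrable field $\{\nu_{i,j}\}_{i,j\ge1}$ is \emph{$m$-dependent} if each $\nu_{i,j}$ is $\F_{i+m,j+m}$-measurable and
\[
E[\nu_{i,j}\mid\F_{i-m-1,\infty}]=E[\nu_{i,j}\mid\F_{\infty,j-m-1}]=0.
\]
It is \emph{strongly $m$-dependent} if, in addition, $E[\nu_{i,j}\mid\F_{i-m-1,\infty}\vee\F_{\infty,j-m-1}]=0$.
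\end{definition}

\begin{remark}\label{rem:def}
Tseng's Definition~2 asks only for centering given $\F_{i-m-1,j}$ and $\F_{i,j-m-1}$. With $m=1$ this admits $\nu_{i,j}=\varepsilon_{1,j+1}$, where the $\varepsilon_{i,j}$ are independent fair signs generating the filtration. That field is constant along rows. It has neither the finite correlation range required in his introduction nor the expansion~(2) on which his proof rests. Writing $E_{i,j}=E[\,\cdot\mid\F_{i,j}]$, the expansion telescopes to
\[
\nu_{i,j}=(E_{i+m,j+m}-E_{i-m-1,j+m}-E_{i+m,j-m-1}+E_{i-m-1,j-m-1})\,\nu_{i,j}.
\]
Definition~\ref{def:m} implies this identity. For a commuting filtration, meaning $E_kE_l=E_{k\wedge l}$, the two are equivalent, since every $E_{i-m-1,v}$ and $E_{u,j-m-1}$ annihilates the right side. We do not assume commutation.
\end{remark}

From now on, $\{\nu_{i,j}\}$ is $m$-dependent and $\{\nu_{i,j}^2\}$ is uniformly integrable. Constants $C$ depend only on $m$, $\sigma$ and $\sup E\nu_{i,j}^2$. For a finite set $A$ of sites, with cardinality $|A|$, put
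\[
S(A)=\sum_{(i,j)\in A}\nu_{i,j},\qquad
S^*(A)=\max_{u,v}\big|S\big(A\cap((0,u]\times(0,v])\big)\big|,\qquad
V(A)=S(A)^2-\sigma^2|A|.
\]
Two terms whose indices differ by more than $2m$ in some coordinate are orthogonal. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:l2}
\|S(A)\|_2^2\le C|A|,\qquad
\|V(A)-V(A')\|_1\le C\sqrt{|A|\,|A\setminus A'|}\quad\text{for }A'\subset A.
\end{equation}
The \emph{box} with corner $k=(k_1,k_2)$, width $a$ and height $b$ is the set of sites in $(k_1,k_1+a]\times(k_2,k_2+b]$. Here $k_1,k_2\ge0$ and $a,b\ge1$ are integers. We write $Q_{k,L}$ for this box when $a=b=L$.

For stationary orthomartingales the next result is Lemma~3.1 of \citet{volnywang}. The double use of Doob's inequality is due to \citet{cairoli}.

\begin{prop}\label{prop:max}
The family $\{S^*(B)^2/|B|: B\text{ a box}\}$ is uniformly integrable.
\end{prop}

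\begin{proof}
Split $B$ according to the residues of both coordinates modulo $2m+1$. There are at most $(2m+1)^2$ pieces, and $S^*$ is subadditive over them. So it suffices to treat the pieces $A=I\times J$.

For fixed $i$, the terms $(\nu_{i,j})_{j\in J}$ are martingale differences for $(\F_{\infty,j+m})_{j\in J}$. For fixed $j$, the terms $(\nu_{i,j})_{i\in I}$ are martingale differences for $(\F_{i+m,\infty})_{i\in I}$. Apply Lemma~\ref{lem:ui}(ii) within each column, and then to the normalized column sums. It shows that $\{S(A)^2/|A|\}$ is uniformly integrable.

Let $g(x)=(|x|-\lambda)_+$ and $M_{u,v}=S(A\cap((0,u]\times(0,v]))/\sqrt{|A|}$. Then $\max_vg(M_{u,v})$ is a nonnegative submartingale in $u\in I$, and $g(M_{\max I,v})$ is one in $v\in J$. Two applications of Doob's $L^2$ inequality give
\[
Eg\big(S^*(A)/\sqrt{|A|}\big)^2\le16\,Eg\big(S(A)/\sqrt{|A|}\big)^2.
\]
The right side tends to zero as $\lambda\to\infty$, uniformly in $A$. Since $x^21_{\{|x|>2\lambda\}}\le4g(x)^2$, the claim follows.
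\end{proof}

For a box $B$ with corner $k$, measure the error in its conditional variance by
\[
\delta_1(B)=\frac{\|E[V(B)\mid\F_{k_1,\infty}]\|_1}{|B|},\qquad
\delta_2(B)=\frac{\|E[V(B)\mid\F_{\infty,k_2}]\|_1}{|B|}.
\]
Conditional variances are almost additive. To see this we separate blocks by corridors, as in \citet{hoeffding}.

\begin{lemma}\label{lem:add}
Let $B_1,\dots,B_N$ be disjoint boxes inside a box $B$, with all sides at least $h$, that leave a fraction $\theta$ of $B$ uncovered. Suppose that no two of them meet the same column, or that the field is strongly $m$-dependent. Then
\[
\delta_1(B)\le\min\Big\{\max_p\delta_1(B_p),\ \frac1{|B|}\Big\|\sum_pV(B_p)\Big\|_1\Big\}+C\sqrt{\theta+1/h}.
\]
The same holds for $\delta_2$, with rows in place of columns.
\end{lemma}

\begin{proof}
Remove a border of thickness $m$ from $B_p$ and call the rest $A_p$. Put $A=\bigcup_pA_p$, and let $k$ be the corner of $B$.

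Two distinct boxes can be labelled so that $B_p\subset\{i\le u\}$ and $B_q\subset\{i>u\}$ for some $u\ge k_1$, or else so that $B_p\subset\{j\le v\}$ and $B_q\subset\{j>v\}$ for some $v$. The second alternative is needed only in the strong case. Take $\G=\F_{u,\infty}$ or $\G=\F_{k_1,\infty}\vee\F_{\infty,v}$, respectively. Then $\G\supset\F_{k_1,\infty}$, the sum $S(A_p)$ is $\G$-measurable, and $E[S(A_q)\mid\G]=0$. So the cross terms vanish, and
\[
E[V(A)\mid\F_{k_1,\infty}]=\sum_pE[V(A_p)\mid\F_{k_1,\infty}].
\]
We have $|B_p\setminus A_p|\le4m|B_p|/h$ and $|B\setminus A|\le(\theta+4m/h)|B|$. By \eqref{eq:l2}, replacing $A$ by $B$ and each $A_p$ by $B_p$ costs at most $C|B|\sqrt{\theta+1/h}$ in $L^1$. Both bounds follow, since conditional expectation contracts $L^1$. The statement for $\delta_2$ is symmetric.
\end{proof}

\section{Invariance Principle}\label{sec:ip}

Write $S_{u,v}=\sum_{i\le u,\,j\le v}\nu_{i,j}$. Besides $m$-dependence and uniformly integrable squares, Theorem~4.1 of \citet{tseng} assumes that $ES_{n,n}^2/n^2\to\sigma^2$ and that
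\begin{equation}\label{eq:printed}
n^{-2}E\big[(S_{k_1+n,k_2+n}-S_{k_1,k_2})^2\mid\F_{k_1-m_1,k_2-m_2}\big]\to\sigma^2\quad\text{for each }k.
\end{equation}
The lags $m_1,m_2$ and the mode of convergence are not specified. The conclusion is a Brownian sheet limit for $S_{\fl{ns},\fl{nt}}/n$. The two fields below are bounded and $0$-dependent, in his sense and in ours. They satisfy his hypotheses with $\sigma=1$, for all lags $m_1,m_2\ge0$, with convergence in $L^\infty$.

\begin{example}[Uniformity in $k$ cannot be dropped]\label{ex:uniform}
Let $\nu_{i,j}=\sqrt2\,\varepsilon_{i,j}1_{\{i>j\}}$, where the $\varepsilon_{i,j}$ are independent fair signs generating the filtration. This field is even strongly $0$-dependent. For fixed $k$, the left side of \eqref{eq:printed} is a constant equal to $1+O(1/n)$. But $S_{\fl{n/2},n}/n\Rightarrow N(0,1/4)$ and $S_{n,\fl{n/2}}/n\Rightarrow N(0,3/4)$, whereas $W(\frac12,1)$ and $W(1,\frac12)$ have the same law.
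\end{example}

\begin{example}[Uniformity in $k$ is not enough]\label{ex:product}
This field is taken from \citet{wang}. Let $\nu_{i,j}=\alpha_i\beta_j$, where all $\alpha_i,\beta_j$ are independent fair signs, and let $\F_{i,j}$ be generated by $\alpha_1,\dots,\alpha_i,\beta_1,\dots,\beta_j$. Then
\[
E\big[(S_{k_1+n,k_2+n}-S_{k_1,k_2})^2\mid\F_k\big]
=n^2+n\Big(\sum_{i\le k_1}\alpha_i\Big)^2+n\Big(\sum_{j\le k_2}\beta_j\Big)^2
\]
for $k_1,k_2\ge1$, which gives \eqref{eq:printed}. Moreover, $E[S(Q_{k,n})^2\mid\F_k]=n^2$ exactly, for every $k$ and $n$. Yet $S_{n,n}/n$ converges in law to a product of two independent standard normal variables. This limit has variance $1$ and fourth moment $9$, so it is not normal.
\end{example}

We turn to the positive results. Let $\Lambda_n$ be any boxes, with corners $(u_n,v_n)$, widths $a_n\to\infty$ and heights $b_n\to\infty$. By a \emph{rectangle} we mean a nonempty set $R=(s,s']\times(t,t']\subset[0,1]^2$. Let $R^n$ be the set of sites in
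\[
(u_n,v_n)+\big(\fl{a_ns},\fl{a_ns'}\big]\times\big(\fl{b_nt},\fl{b_nt'}\big].
\]
It is a box for large $n$, and $|R^n|/|\Lambda_n|\to\operatorname{area}(R)$. Put
\[
X_n(R)=S(R^n)/\sqrt{|\Lambda_n|},\qquad X_n(s,t)=X_n\big((0,s]\times(0,t]\big),
\]
with $X_n=0$ on the axes. For $\Lambda_n=Q_{0,n}$ this is the process $S_{\fl{ns},\fl{nt}}/n$.

\begin{lemma}\label{lem:tight}
$\lim_K\limsup_nE\|X_n-X_n^K\|_\infty^2=0$.
\end{lemma}

\begin{proof}
Let $T$ range over the $K$ vertical and $K$ horizontal strips of the grid, and put $Z_T=S^*(T^n)^2/|T^n|$. Rounding down one coordinate at a time gives $\|X_n-X_n^K\|_\infty\le2\max_TS^*(T^n)/\sqrt{|\Lambda_n|}$. Once $a_n,b_n\ge K$, we have $0<|T^n|\le2|\Lambda_n|/K$. So for every $\lambda>0$,
\[
E\|X_n-X_n^K\|_\infty^2\le\frac8K\,E\max_TZ_T\le\frac{8\lambda}K+16\max_TE(Z_T-\lambda)_+.
\]
By Proposition~\ref{prop:max}, the last term tends to zero as $\lambda\to\infty$, uniformly in $n$ and $K$.
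\end{proof}

\begin{prop}\label{prop:criterion}
For an $m$-dependent field with uniformly integrable squares, and boxes $\Lambda_n$ as above, the following are equivalent:

(i) $X_n\Rightarrow\sigma W$ in $D$;

(ii) $\delta_1(R^n)\to0$ for every rectangle $R$;

(iii) $\delta_2(R^n)\to0$ for every rectangle $R$.
\end{prop}

\begin{proof}
By symmetry it is enough to compare (i) and (ii).

\emph{(ii) implies (i).} Fix $K$. A linear combination of the grid values of $X_n$ has the form $\int f\,dX_n$, where $f$ is constant on each of the $K^2$ cells of the grid. By Lemmas~\ref{lem:grid} and~\ref{lem:tight} and L\'evy's continuity theorem, it suffices to show that
\[
\Delta_n:=\Big|E\exp\Big(\ii\int f\,dX_n\Big)-\exp\Big(-\frac{\sigma^2}2\int f^2\Big)\Big|\to0.
\]
Let $N$ be a multiple of $K$. For $1\le p\le N$ put
\[
I_p=\Big(\frac{p-1}N,\frac pN\Big],\qquad
U_p=\int_{I_p\times(0,1]}f\,dX_n,\qquad
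w_p=\sigma^2\int_{I_p\times(0,1]}f^2.
\]
Let $Y_p$ be the sum $U_p$ without its first $m$ and last $m$ columns. The $Y_p$ are martingale differences for $\G_p=\F_{u_n+\fl{a_np/N},\infty}$, and $\|U_p-Y_p\|_2\to0$ as $n\to\infty$ by \eqref{eq:l2}.

The sum $U_p$ is a linear combination of the $X_n(H_q)$, where $H_q=I_p\times(0,q/K]$. For $q<q'$,
\[
2X_n(H_q)X_n(H_{q'})=X_n(H_q)^2+X_n(H_{q'})^2-X_n(H_{q'}\setminus H_q)^2.
\]
All three rectangles on the right have base $I_p$. So (ii) gives $E[X_n(H_q)X_n(H_{q'})\mid\G_{p-1}]\to\sigma^2\operatorname{area}(H_q)$ in $L^1$ for $q\le q'$. These limits are the corresponding covariances of $\sigma W$. Hence $E[U_p^2\mid\G_{p-1}]\to w_p$ in $L^1$, and the same holds with $Y_p$ in place of $U_p$.

When $a_n\ge N$, the variable $\sqrt{|\Lambda_n|}\,Y_p$ is a combination of at most $K$ box sums, with coefficients bounded by $\|f\|_\infty$. Each of these boxes has at most $2|\Lambda_n|/N$ sites. By Proposition~\ref{prop:max}, the variables $NY_p^2$, for all such $n$, $N$ and $p$, form a uniformly integrable family $\mathcal Z$. Lemma~\ref{lem:taylor} now yields
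\[
\limsup_n\Delta_n\le\sup_{Z\in\mathcal Z}E\big[Z\min(1,\sqrt{Z/N})\big]+\frac{\sigma^4\|f\|_\infty^4}N.
\]
The right side tends to zero as $N\to\infty$.

\emph{(i) implies (ii).} This is the usual quadratic variation argument. Cut $R$ into $N$ congruent vertical slices $R_p$. The variables $\sum_pV(R_p^n)/|R^n|$ are uniformly integrable by Proposition~\ref{prop:max}. By (i), they converge in law to $\sigma^2N^{-1}\sum_p(G_p^2-1)$, where the $G_p$ are independent standard normal variables. Lemma~\ref{lem:add} therefore gives $\limsup_n\delta_1(R^n)\le\sigma^2\sqrt{2/N}$, and $N$ is arbitrary.
\end{proof}

The difference in \eqref{eq:printed} is the sum over $Q_{k,n}$ and $n(k_1+k_2)$ further sites. For fixed $k$ these sites are negligible, by \eqref{eq:l2}. A condition uniform in $k$ must omit them, since otherwise even independent signs would violate it.

\begin{theorem}\label{thm:main}
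Let $\{\nu_{i,j}\}$ be $m$-dependent in the sense of Definition~\ref{def:m}, with $\{\nu_{i,j}^2\}$ uniformly integrable. Let $m_1,m_2\ge0$ be integers, and suppose that
\begin{equation}\label{eq:var}
\lim_{L\to\infty}\ \sup_{k_1,k_2\ge1}\big\|L^{-2}E[S(Q_{k,L})^2\mid\mathcal P_k]-\sigma^2\big\|_1=0,
\end{equation}
where one of the following holds:

(a) $\mathcal P_k=\F_{k_1-m_1,k_2-m_2}$ and the field is strongly $m$-dependent;

(b) $\mathcal P_k$ is a $\sigma$-algebra containing $\F_{k_1-m_1,\infty}$, such as the weak past of $(k_1-m_1,k_2-m_2)$.

\noindent Then $S_{\fl{ns},\fl{nt}}/n\Rightarrow\sigma W(s,t)$ in $D$.
\end{theorem}

\begin{proof}
We first remove the lags. Let $\mathcal P_k'=\F_k$ in case (a) and $\mathcal P_k'=\F_{k_1,\infty}$ in case (b). With $r=\max(m_1,m_2,1)$ we have $\mathcal P'_k\subset\mathcal P_{k+(r,r)}$. Comparing $Q_{k,L}$ with $Q_{k+(r,r),L-r}$ by \eqref{eq:l2}, we obtain
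\[
\epsilon_L:=\sup_{k_1,k_2\ge0}L^{-2}\big\|E[V(Q_{k,L})\mid\mathcal P_k']\big\|_1\to0.
\]

\emph{Case (a).} Take $\Lambda_n=Q_{0,n}$, and fix a rectangle $R$ and an integer $L>m$. Pack $R^n$ with a rectangular array of squares $Q_{k,L}$, leaving a fraction $o(1)$ uncovered. The variables
\[
\xi_k=V(Q_{k,L})-E[V(Q_{k,L})\mid\F_k]
\]
are uniformly integrable. Each $\xi_k$ is centered given $\F_k$ and is $\F_{k+(2L,2L)}$-measurable. So they are martingale differences along every diagonal chain $k,\ k+(2L,2L),\ k+(4L,4L),\dots$. The array splits into at most $4n$ such chains, each with at most $n$ terms. Lemma~\ref{lem:ui}(i) gives $\|\sum_k\xi_k\|_1=o(n^2)$, and Lemma~\ref{lem:add} then gives
\[
\limsup_n\delta_1(R^n)\le\epsilon_L+C/\sqrt L.
\]
Letting $L\to\infty$ proves condition (ii) of Proposition~\ref{prop:criterion}.

\emph{Case (b).} We pass from one direction to the other, as \citet{volny15} does for stationary fields. Call a sequence of boxes \emph{flat} if its widths $a_n$ and heights $b_n$ satisfy $b_n\to\infty$ and $b_n/a_n\to0$. Packing each box with one row of $b_n\times b_n$ squares, Lemma~\ref{lem:add} bounds its $\delta_1$ by
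\[
\epsilon_{b_n}+C\sqrt{b_n/a_n+1/b_n}\to0.
\]
If $(\Lambda_n)$ is flat, so is $(R^n)$ for every rectangle $R$. Thus condition (ii) of Proposition~\ref{prop:criterion} holds for $(\Lambda_n)$, and hence so does (iii). Taking $R=(0,1]^2$ shows that $\delta_2$ also tends to zero along every flat sequence.

Now take $\Lambda_n=Q_{0,n}$ and fix $R$. Pack $R^n$ with horizontal slabs of full width and height $\fl{\sqrt n}$, and let $B_n$ be a slab with the largest $\delta_2$. The sequence $(B_n)$ is flat, so Lemma~\ref{lem:add} gives
\[
\delta_2(R^n)\le\delta_2(B_n)+O(n^{-1/4})\to0.
\]
This is condition (iii) of Proposition~\ref{prop:criterion}.
\end{proof}

By Proposition~\ref{prop:max}, it is equivalent to require in \eqref{eq:var} only convergence in probability, uniformly in $k$. No separate assumption on $ES_{n,n}^2$ is needed.

\section{Conclusion}

For $m$-dependent fields with uniformly integrable squares, a Brownian sheet limit is equivalent to convergence of the conditional variances of rectangles given a half-plane. The printed hypotheses of \citet{tseng} do not ensure this. His variance condition does ensure it when it is imposed uniformly on squares and either the centering or the conditioning is strengthened as in Theorem~\ref{thm:main}. The two examples show that neither the uniformity nor this strengthening can simply be omitted.

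\end{document}
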